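# Exact Fitting under the Hierarchy Constraint: A Sharp Threshold in Nearly Orthogonal Factorial Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical LASSO of Bien, Taylor and Tibshirani, and its group version for factors with more than two levels, start from the requirement that the interactions of a factor be, in total, no larger than its main effect. This constraint is not convex, so a convex relaxation is solved in its place. We ask for which values of the tuning parameter $\lambda$ the relaxation returns the global solution of the original problem.

We find a sharp threshold as the number $p$ of factors grows. We assume Gaussian errors with variance $\sigma^2$, a bounded number of levels, a restricted isometry condition on the design, and a true model that obeys the constraint and involves $s\le p^{1/3}$ factors. With unit weights on standardized effects, the threshold is $\lambda_*=\sigma\sqrt{(32/45)\log p}$. For small fixed $\xi>0$, with probability tending to one, the relaxation is exact for all $\lambda\ge(1+\xi)\lambda_*$ and is not exact at $(1-\xi)\lambda_*$. At the threshold the fit already contains $p^{4/5+o(1)}$ spurious terms. Uniformly random designs with $(s+1)^2p^{4/5+\epsilon}$ runs are covered, so there may be fewer runs than factors. We also determine the threshold for a family of other weights, and the growth exponents of the numbers of spurious main effects and interactions.

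## 1 Introduction

### 1.1 Introduction

A factorial study with $p$ factors has $\binom p2$ pair interactions, often far more than there are runs. Such models are fitted by penalization. The group LASSO of Yuan and Lin [14] keeps or removes each main effect and each interaction as a whole, but it may keep an interaction without its main effects.

Following a principle of Cox [4], Bien, Taylor and Tibshirani [2] prevented this by bounding the interactions of a variable by its main effect. For factors with several levels, Nabipoor Sanjebad [9, Section 2.6] wrote down the group form of their constraint,

$$\sum_{h\ne g}\|\Theta_{gh}\|\le\|\beta_g\|\qquad\text{for every factor } g, \tag{1.1.1}$$

and set it aside because it is not convex. Both works go on to solve a relaxed problem.

This leaves open whether relaxing the constraint changes the answer. If the solution of the relaxed problem happens to satisfy (1.1.1), it is the global solution of the nonconvex problem. One expects this when $\lambda$ is so large that no spurious term is selected. We show that it persists far below that value, and we locate the point where it stops.

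### 1.2 Overview of the paper

Section 2 states the two optimization problems, reviews earlier work and gives our assumptions. These are Gaussian errors, a bounded number of levels, at most $p^{1/3}$ active factors, a nearly orthogonal design, and weights in a specified range.

Section 3 characterizes the relaxed solution. Theorem 1 shows that, below a certain value of $\lambda$, the interactions force the threshold of every spurious main effect down to an explicit level smaller than $\lambda$. Theorem 2 carries this from orthogonal to nearly orthogonal designs.

The main results are in Section 4. Theorem 3 counts the spurious terms. Theorem 4 gives the threshold for exactness when the true model obeys the constraint, and Corollary 1 applies it to random designs.

### 1.3 Basic concepts and definitions

#### 1.3.1 The design

Factor $g$ has $l_g$ levels, where $2\le l_g\le l$ and $l$ is fixed. A *term* $e$ is a factor $g$ or an unordered pair $gh$.

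For each factor choose $l_g-1$ contrasts, that is, functions of the level that have mean zero and are orthonormal under the uniform distribution. The columns of $X_g$ are these contrasts evaluated at the $n$ runs. The columns of $X_{gh}$ are the products of a contrast of $g$ and a contrast of $h$. All columns are then divided by $\sqrt n$ and centered. The intercept drops out, and we work with

$$Y=X\phi^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad X=(X_e)_e .$$

The blocks of a coefficient vector $\phi$ are $\phi_g=\beta_g$ and $\phi_{gh}=\Theta_{gh}$. We write $\|\cdot\|$ for the Euclidean norm and put $\|\phi\|_\infty=\max_e\|\phi_e\|$.

Let $S$ be the set of factors that occur in a nonzero term of $\phi^*$, and let $s=|S|$. The other factors are *null*. A term is *outer* if it contains a null factor, and *inner* otherwise.

#### 1.3.2 Restricted isometry

Let $\delta_k$ be the largest operator norm of $X_T^\top X_T-I$ over sets $T$ of at most $k$ terms. A balanced full factorial design has $\delta_k=0$.

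For random designs we use the theorem of Rudelson and Vershynin [10], in the form of [5, Theorem 12.31]. Let $N$ orthonormal functions, bounded by $B$, be evaluated at $n$ independent random points, and divide the resulting matrix by $\sqrt n$. Let $0<\delta<1$ and suppose $n\ge CB^2\delta^{-2}k\log^4N$, where $C$ is an absolute constant. Then, with probability at least $1-N^{-\log^3N}$, the Gram matrix of every $k$ columns is within $\delta$ of the identity.

#### 1.3.3 Proximal maps

For a closed proper convex function $f$, let $P(y)$ minimize $\frac12\|y-\phi\|^2+f(\phi)$. Then

$$\|P(y)-P(y')\|^2\le\langle P(y)-P(y'),\,y-y'\rangle. \tag{1.3.1}$$

By strong convexity, if two penalties differ by an $L$-Lipschitz function, their proximal maps differ by at most $L$. Group soft thresholding is $\mathscr S(y,t)=(1-t/\|y\|)_+\,y$, with $\mathscr S(0,t)=0$.

#### 1.3.4 Gaussian concentration

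Let $\varepsilon\sim N(0,I/(2\log p))$, let $F$ be $L$-Lipschitz, and let $\mu$ be the mean or a median of $F(\varepsilon)$. Then, for $x>0$ [3],

$$\Pr\{|F(\varepsilon)-\mu|>x\}\le 2p^{-x^2/L^2}. \tag{1.3.2}$$

## 2 The Hierarchy Constraint and Its Relaxation

### 2.1 The two problems

Fix constants $1\le\kappa\le w$. Define the *load* of factor $g$ as $\Lambda_g=\kappa\sum_{h\ne g}\|\Theta_{gh}\|$. The hierarchical group LASSO is

$$\min_\phi\ \frac12\|Y-X\phi\|^2+\lambda\sum_g\|\beta_g\|+w\lambda\sum_{g<h}\|\Theta_{gh}\|\quad\text{subject to}\quad \Lambda_g\le\|\beta_g\|\ \text{ for all } g. \tag{2.1.1}$$

Its convex relaxation is

$$\min_\phi\ \frac12\|Y-X\phi\|^2+\lambda\Omega(\phi),\qquad \Omega(\phi)=\sum_g\max\{\|\beta_g\|,\Lambda_g\}+w\sum_{g<h}\|\Theta_{gh}\|. \tag{2.1.2}$$

For two-level factors and $\kappa=w=1$, these are the nonconvex problem of [2] and the strong hierarchical LASSO. Suppose now that all factors have $l$ levels. The weights of [14] give $w=\sqrt{l-1}$. Measuring effects by the Euclidean norms of their sum-to-zero tables, with the unit weights of [9, (3.2.2)], gives $\kappa=w=\sqrt l$ after rescaling $\lambda$.

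We relax as in [2]. The relaxation in [9, (3.2.4)] penalizes $\|\beta_g^+-\beta_g^-\|$, so its constraint can be met at no cost by enlarging $\beta_g^+$ and $\beta_g^-$ together.

Call the relaxation *exact* if (2.1.1) and (2.1.2) have the same optimal value. Both minima are attained, and the two objectives agree on the feasible set of (2.1.1). Suppose that (2.1.2) has a unique solution $\hat\phi$. Then the relaxation is exact if and only if $\hat\phi$ is feasible. In that case $\hat\phi$ is the unique global solution of (2.1.1).

### 2.2 Existing approaches

Bien et al. [2] proved that, with a small ridge term added, the relaxed solution obeys strong hierarchy with probability one. This concerns the zero pattern and does not give the inequality in (2.1.1). Bien, Simon and Tibshirani [1] solved a weakly hierarchical testing version in closed form, in which the problem separates over the factors.

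She, Wang and Jiang [11] pointed out that the quality of the relaxation had no theoretical justification. They, and Zhao and Leng [15], obtained error bounds for convex hierarchical penalties when $\lambda$ is a sufficiently large multiple of $\sigma\sqrt{\log p}$. Hazimeh and Mazumder [6] and Wei, Gómez and Küçükyavuz [13] studied relaxations of the logical, zero-one form of hierarchy. We know of no earlier result that locates the range of $\lambda$ on which (2.1.2) is exact.

We borrow two ideas. Measuring thresholds in units of $\sqrt{2\log p}$ and counts in powers of $p$ is the usual calibration for phase diagrams of variable selection; see Ji and Jin [8]. A penalized estimate was compared with the proximal map applied to $\phi^*+X^\top\varepsilon$ by Su and Candès [12] and by Javanmard and Montanari [7], for Gaussian designs. We need this comparison uniformly over terms and for a fixed design, and we derive it from the symmetry of the noise.

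### 2.3 The exponents

Write

$$\lambda=a\,\sigma\sqrt{2\log p},\qquad b=(w+2\kappa)a,\qquad q(x)=\max\Big\{wx,\ \sqrt{(1-x^2)_+}\Big\}.$$

The square root is the larger entry only when $x<1/\sqrt2$, and its slope there exceeds $-1$. So $\kappa x+q(x)$ is continuous and strictly increasing on $[0,\infty)$, and it equals $1$ at $0$. For $b>1$ we may therefore define $c=c(a)>0$ and $q=q(c)$ by

$$2\kappa c+q=b. \tag{2.3.1}$$

Since $q\ge wc$, we have

$$c\le a,\qquad q\ge wa,\qquad c^2+q^2\ge1,\quad\text{with } c^2+q^2=1 \text{ if } c<a. \tag{2.3.2}$$

Put

$$m_1(a)=1-c^2,\qquad m_2(a)=2-2c^2-q^2 .$$

Then $m_2\le m_1$, and $m_1$ is decreasing. The quantity $c^2+(q+\kappa c)^2$ increases continuously and strictly with $a$, starting from $1$. Define $a_*$ as the unique solution of

$$c^2+(q+\kappa c)^2=2, \tag{2.3.3}$$

and let $c_*=c(a_*)$ and $m_*=1-c_*^2$.

**Lemma 1.** *We have*

$$c_*^2=\min\left\{\frac1{3\kappa^2+2\kappa\sqrt{2\kappa^2-1}},\ \frac2{1+(w+\kappa)^2}\right\}\le\frac15 .$$

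*Moreover, $a_*<1$, $(w+\kappa)a_*>2/\sqrt3$ and $wa_*>1/\sqrt3$.*

Proof.

With $q=wc$, equation (2.3.3) gives the second value. With $q=\sqrt{1-c^2}$ it reads $\kappa^2c^2+2\kappa c\sqrt{1-c^2}=1$, whose smallest root gives the first. Since $q$ is the maximum of the two expressions, $c_*$ is the smaller of the two roots. Also $a_*<1$, because $c(1)=1$.

If $c_*=a_*$, then $w+\kappa\ge2$ gives $(w+\kappa)^2a_*^2\ge8/5$. Otherwise $c_*^2+q^2=1$ and $q^2\ge1/2$. Equations (2.3.1) and (2.3.3) then give $b=2\sqrt{1+q^2}-q$. This exceeds $\sqrt3$, because $4(1+q^2)-(q+\sqrt3)^2=(\sqrt3q-1)^2>0$. Finally, $w\ge\kappa$ implies $(w+\kappa)a\ge2b/3$ and $wa\ge(w+\kappa)a/2$. □

For $\kappa=w=1$ we obtain $c_*=1/\sqrt5$, $a_*=4/(3\sqrt5)$ and $m_*=4/5$.

**Assumption 1.** *There are constants $\underline a\in\big(1/(w+2\kappa),1\big)$, $\gamma\in[0,1/3]$ and $\tau>0$, with $\gamma<w^2\underline a^2$, such that*

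$$s\le p^\gamma,\qquad \delta_k\le\delta:=\frac{p^{-\tau}}{s+1}\quad\text{for}\quad k=\big\lceil p^\tau\max\{p^{m_1(\underline a)},s^2\}\big\rceil .$$

The sizes of the true effects are not restricted. All limits are taken as $p\to\infty$.

## 3 Characterization of the Solution

From now on $Y$, $\phi$ and $\lambda$ are divided by $\sigma\sqrt{2\log p}$. Thus $\lambda=a$ and $\varepsilon\sim N(0,I/(2\log p))$. Put $z=X^\top\varepsilon$.

The number $\eta\in(0,1/4)$ is fixed and sufficiently small, and $p$ is sufficiently large in terms of $\eta$. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $\kappa$, $w$, $l$ and the constants of Assumption 1.

### 3.1 The orthogonal case

Let $P_a$ be the proximal map of $a\Omega$. In an orthogonal design the solution of (2.1.2) is $P_a(\phi^*+z)$.

We also need a version in which the active factors are frozen. For $\pi=(a,\rho)$ with $\rho\in[0,a]^S$, let $Q_\pi(y)$ minimize $\frac12\|y-\phi\|^2+\Omega_\pi(\phi)$ over vectors that vanish on the inner terms, where

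$$\Omega_\pi(\phi)=a\sum_{g\notin S}\max\{\|\beta_g\|,\Lambda_g\}+\sum_{g\in S}(a-\rho_g)\Lambda_g+wa\sum_{g<h}\|\Theta_{gh}\| .$$

**Lemma 2.** *We have $\phi=P_a(y)$ if and only if there are thresholds $t_g\in[0,a]$ such that, with $t_{gh}=b-\kappa t_g-\kappa t_h$:*

(i) *$\phi_e=\mathscr S(y_e,t_e)$ for every term $e$;*

(ii) *for every factor $g$, we have $t_g\le\|y_g\|$ and*

$$t_g>0\ \Rightarrow\ \Lambda_g\le\|\beta_g\|,\qquad\qquad t_g<a\ \Rightarrow\ \Lambda_g\ge\|\beta_g\| .$$

*The same conditions characterize $Q_\pi(y)$, with $t_g=\rho_g$ on $S$, with (i) required only for outer terms, and with (ii) required only for null factors.*

Proof.

For a vector $v$ put $t_g=\|v_g\|$. Let $\mathcal K$ be the closed convex set of all $v$ with $t_g\le a$ and $\|v_{gh}\|\le t_{gh}$. Since $t_{gh}=wa+\kappa(a-t_g)+\kappa(a-t_h)$,

$$a\Omega(\phi)-\langle v,\phi\rangle=\sum_g\Big[a\max\{\|\beta_g\|,\Lambda_g\}-t_g\|\beta_g\|-(a-t_g)\Lambda_g\Big]+\sum_e\Big[t_e\|\phi_e\|-\langle v_e,\phi_e\rangle\Big]. \tag{3.1.1}$$

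Every bracket is nonnegative on $\mathcal K$. For a given $\phi$, all of them vanish at a suitable $v\in\mathcal K$ with each $t_g\in\{0,a\}$. Hence $a\Omega$ is the support function of $\mathcal K$.

It follows that $\phi=P_a(y)$ if and only if $v=y-\phi$ lies in $\mathcal K$ and all brackets vanish. These conditions are (i) and (ii). For $Q_\pi$, put $t_g=\rho_g$ on $S$ and restrict the two sums to null factors and outer terms. □

We will use the following consequences.

- We have $\|\beta_g\|=\|y_g\|-t_g$, $\ t_{gh}\ge wa$ and $t_{gh}\ge\|y_{gh}\|-\|\Theta_{gh}\|$.
- A factor can violate the constraint only if $t_g=0$.
- The outer part of $P_a(y)$ is $Q_\pi(y)$, with $\rho=(t_g)_{g\in S}$.

Also, for every $t\in[0,a]$,

$$x\mapsto x^2+(b-\kappa t-\kappa x)^2\quad\text{is nonincreasing on }[0,a], \tag{3.1.2}$$

because its derivative is at most $2a-2\kappa wa\le0$.

Call an outer interaction *tight* if $\|y_{gh}\|\ge t_{gh}$. Call the main effect of a null factor $g$ *tight* if $t_g=a$ or if $g$ belongs to a tight interaction. By Lemma 2, every nonzero outer term is tight.

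### 3.2 The noise

For a set $U$ of factors, let $E(U)=\sum_{e\subseteq U}\|z_e\|^2$, the sum running over the main effects and interactions within $U$.

**Lemma 3.** *Under Assumption 1 there is an event $\mathcal G$, determined by the norms $\|z_e\|$ and of probability tending to one, on which the following hold for all $\nu\ge0$, $x\in[\eta,1]$ and $x'\ge0$.*

(N1) *$E(U)\le|U\setminus S|+\gamma|U\cap S|+\eta$ whenever $|U|\le\eta^{-2}$.*

(N2) *At most $p^{1-\nu+\eta}$ factors have $\|z_g\|^2\ge\nu$. At most $p^{2-\nu+\eta}$ pairs have $E(\{g,h\})\ge\nu$, and at most $p^{1+\gamma-\nu+\eta}$ of these meet $S$.*

(N3) *If $x^2+x'^2\le1$, then for every $g$ at least $\frac12\log p$ null factors $h\ne g$ have $\|z_h\|\ge x-\eta$ and $\|z_{gh}\|\ge x'-\eta$.*

(N4) *At least $p^{1-x^2}$ null factors have $\|z_g\|\ge x-\eta$. If $2x^2+x'^2\le2$, at least $p^{2-2x^2-x'^2}$ pairs of such factors have $\|z_{gh}\|\ge x'-\eta$.*

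(N5) *If $x^2+x'^2\le2$, there are null factors $g\ne h$ with*

$$\|z_g\|\le\eta,\qquad \|z_h\|\ge x-\eta,\qquad \|z_{gh}\|\ge x'-\eta .$$

*They can be chosen so that, for every other factor $j$, the sum $\|z_j\|^2+\|z_{hj}\|^2$ is at most $1+\eta$ if $j$ is null and at most $\gamma+\eta$ if $j\in S$.*

Proof.

*Basic estimates.* Let $T$ be a set of terms of bounded size. The vector $z_T$ is centered normal with covariance $\Sigma/(2\log p)$, where $\|\Sigma-I\|_{op}\le p^{-\tau}$. The following facts hold uniformly in $T$.

(a) For fixed $\nu\ge0$, the chi-square tail gives $\Pr\{\|z_T\|^2\ge\nu\}\le p^{-\nu+o(1)}$.

(b) On the set where all $\|z_e\|\le3$, the density of $z_T$ is $1+o(1)$ times the density with $\Sigma=I$. Indeed, the logarithm of the ratio is $O(p^{-\tau}\log p)$.

(c) For fixed $x\in[0,3)$, $\Pr\{x\le\|z_e\|\le3\}=p^{-x^2+o(1)}$. Also $\Pr\{\|z_e\|\le\eta\}\to1$.

*Upper bounds.* There are at most $p^{i+\gamma i'}$ sets with $i$ null and $i'$ active factors. So (a) and a union bound give (N1). For (N2), apply (a) and Markov's inequality, with an allowance $p^{\eta/2}$, at the multiples of $\eta/2$ in $[0,4]$. The counts are monotone in $\nu$ and vanish from $\nu=3$ on, which gives all other values.

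*Lower bounds.* Choose nonnegative multiples $\bar x,\bar x'$ of $\eta/4$ with $\bar x\in[x-\eta/2,x-\eta/4]$ and $\bar x'\in[x'-\eta/4,x']$. Only finitely many pairs $(\bar x,\bar x')$ are needed, and $\bar x^2\le x^2-\eta^2/4$.

Let $N$ be any of the counts in (N3)–(N5), with lower limits $\bar x,\bar x'$ in place of $x-\eta,x'-\eta$, and with the norms involved restricted to be at most $3$. In (N3) fix $g$. In (N5) omit the condition on $j$ for the moment. By (b) and (c), $\mathrm EN\ge p^{\eta^2/4+o(1)}$. In (N4) the mean exceeds the asserted bound by at least this factor.

We now bound the variance. By (b), two configurations with no common term have joint probability $1+o(1)$ times the product of their probabilities. Configurations that share exactly one main effect contribute at most $(\mathrm EN)^2p^{-1+\bar x^2+o(1)}$ to $\mathrm EN^2$, and $\bar x<1$. Configurations on the same factors contribute $O(\mathrm EN)$. Hence $N/\mathrm EN\to1$ in probability. This proves (N4).

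For (N5), count the configurations for which some $j$ violates the extra condition while $\|z_j\|,\|z_{hj}\|\le3$. By (a) and (b), their expected number is at most $p^{-\eta+o(1)}\mathrm EN$. On (N1) no norm exceeds $3$. So, with probability tending to one, some configuration has no such $j$.

It remains to make (N3) uniform in $g$. Let $r=\lceil\log p\rceil$ and

$$f_h=\min\{\|z_h\|-\bar x,\ \|z_{gh}\|-\bar x',\ 0\}.$$

Let $F_g$ be the largest average of $f_h$ over sets of $r$ null factors other than $g$. By the preceding estimate, $F_g=0$ with probability at least $1/2$, so $0$ is a median. Since $2r\le k$, the Cauchy–Schwarz inequality and the restricted isometry show that $F_g$ is $\sqrt{2/r}$-Lipschitz in $\varepsilon$. By (1.3.2),

$$\Pr\{F_g<-\eta/4\}\le2p^{-r\eta^2/32}=o(1/p).$$

If $F_g\ge-\eta/4$, at least $r/2$ factors have $f_h\ge-\eta/2$. A union bound over $g$ proves (N3). □

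On $\mathcal G$ we have $\|z\|_\infty\le3/2$. Therefore, if $y_e=z_e+u_e$ with $\|u_e\|\le\eta$, then

$$\|y_e\|\le2,\qquad \big|\,\|y_e\|^2-\|z_e\|^2\big|\le4\eta . \tag{3.2.1}$$

### 3.3 The effect of the hierarchy constraint

A large threshold $t_g$ lowers the thresholds of all interactions of $g$. But while $t_g>0$, the load of $g$ cannot exceed its main effect. The next theorem shows that this conflict keeps every null threshold below $c+O(\eta)$. Put $m_3=1+\gamma-c^2-w^2a^2$, and note that $m_3<m_1$ for $a\ge\underline a$.

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal G$ occurs. Let $\underline a\le a\le20$ and $\rho\in[0,a]^S$, and let $y=z+u$ on the outer terms, where $\|u\|_\infty\le\eta$. Then the thresholds of $Q_\pi(y)$ satisfy*

$$t_g\le\bar c:=\min\{a,\ c+10\eta/c\}\qquad\text{for every null } g. \tag{3.3.1}$$

*At most $p^{m_2+O(\eta)}$ tight interactions have two null factors, and at most $p^{m_3+O(\eta)}$ have exactly one. The total number of tight terms is at most $p^{m_1+O(\eta)}$.*

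Proof.

*1. The thresholds.* There is nothing to prove if $c=a$. So let $c<a$, in which case $c^2+q^2=1$. Let $g$ be a null factor with the largest threshold, and suppose that $t_g>c+10\eta/c$. We will find a small set of factors that contradicts (N1).

Since $t_g>0$, we have $\Lambda_g\le\|\beta_g\|\le2$. Hence at most $2/\eta$ factors $h$ have $\kappa\|\Theta_{gh}\|\ge\eta$. By (N3), there is a set $H$ of $r=\lceil2/\eta\rceil$ null factors, not containing $g$, such that

$$\|z_h\|\ge c-\eta,\qquad\|z_{gh}\|\ge q-\eta,\qquad\kappa\|\Theta_{gh}\|<\eta\qquad(h\in H).$$

For $h\in H$ this gives $t_{gh}\ge q-3\eta$. By (2.3.1), $t_{gh}=q-\kappa(t_g+t_h-2c)$. Therefore

$$t_h\le2c-t_g+3\eta<c-7\eta .$$

In particular $t_h<a$, so

$$\Lambda_h\ge\|\beta_h\|=\|y_h\|-t_h>5\eta>\kappa\|\Theta_{gh}\| .$$

Thus $h$ has a nonzero interaction with some factor $j=j(h)\ne g$, and $\|y_{hj}\|>t_{hj}\ge wa$. If $j$ is null, then $t_j\le t_g$, and (3.1.2) gives

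$$\|y_j\|^2+\|y_{hj}\|^2\ \ge\ t_j^2+(b-\kappa t_h-\kappa t_j)^2\ \ge\ t_g^2+t_{gh}^2\ \ge\ 1+2c(t_g-c)-6\eta\ >\ 1+14\eta . \tag{3.3.2}$$

Let $U=\{g\}\cup H\cup j(H)$, so that $|U|\le2r+1\le\eta^{-2}$. For each $j\in j(H)\setminus H$, designate one $h$ with $j(h)=j$. Using (3.2.1), $\gamma<w^2\underline a^2$ and the smallness of $\eta$, we find the following contributions to $E(U)$.

- For every $h\in H$, the terms $h$ and $gh$ contribute at least $1-4\eta$.
- For a designated $h$ with $j$ null, the terms $j$ and $hj$ contribute at least $1+5\eta$, by (3.3.2).
- For a designated $h$ with $j\in S$, the term $hj$ contributes at least $w^2a^2-4\eta\ge\gamma+5\eta$.
- For any other $h$, the term $hj(h)$ is shared with at most one further member of $H$. Half of its contribution is at least $(w^2a^2-4\eta)/2\ge5\eta$.

Apart from the sharing just allowed for, these terms are distinct. Summing,

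$$E(U)\ge|U\setminus S|+\gamma|U\cap S|-1+r\eta .$$

Since $r\eta\ge2$, this contradicts (N1). So (3.3.1) holds. Note that $\bar c=c+O(\eta)$, because $c\ge c(\underline a)>0$.

*2. The counts.* Let $gh$ be tight with both factors null. Applying (3.1.2) to each threshold,

$$\|y_g\|^2+\|y_h\|^2+\|y_{gh}\|^2\ge2\bar c^2+(b-2\kappa\bar c)^2\ge2c^2+q^2-O(\eta).$$

If instead $g\in S$ and $h$ is null, then

$$\|y_h\|^2+\|y_{gh}\|^2\ge\bar c^2+(b-\kappa a-\kappa\bar c)^2\ge c^2+w^2a^2 .$$

A null factor with $t_g=a$ has $\|y_g\|\ge c$. By (3.2.1) and (N2), these three cases occur at most $p^{m_2+O(\eta)}$, $p^{m_3+O(\eta)}$ and $p^{m_1+O(\eta)}$ times, respectively. Every other tight main effect belongs to a tight interaction, and $m_2,m_3\le m_1$. □

### 3.4 Nearly orthogonal designs

Let $A=I-X^\top X$. By the KKT conditions, $\phi$ solves (2.1.2) if and only if

$$\phi=P_a(\phi^*+z+u),\qquad u=A(\phi-\phi^*). \tag{3.4.1}$$

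The bound on $u$ given directly by the restricted isometry is too weak, because the fit contains many spurious terms. We show that their contributions to $u$ nearly cancel.

**Theorem 2.** *Under Assumption 1, with probability tending to one, $\mathcal G$ occurs and the following hold simultaneously for all $a\ge\underline a$. Problem (2.1.2) has a unique solution $\hat\phi$. If $a\le20$, the vector $u$ in (3.4.1) satisfies $\|u\|_\infty\le\eta$. If $a>20$, it satisfies $\|u\|_\infty\le a/10$, and no outer term is selected.*

Proof.

Let $K=\lfloor k/2\rfloor$ and $\|u\|_{(K)}=\max_{|T|\le K}\|u_T\|$. If $\phi$ has at most $K$ nonzero terms, then

$$\|A\phi\|_{(K)}\le\delta\|\phi\|. \tag{3.4.2}$$

Also $\|X^\top x\|_{(K)}\le\sqrt{1+\delta}\,\|x\|$ for every $x\in\mathbb R^n$. Let $\mathcal B=\{u:\|u\|_\infty\le\eta\}$ and let $\Pi$ be the projection onto $\mathcal B$. It acts block by block, so it is odd and does not increase distances in $\|\cdot\|_{(K)}$. In the first three steps $\underline a\le a\le20$.

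*1. An auxiliary fixed point.* Let $\varepsilon\in\mathcal G$ and $u\in\mathcal B$. By Theorem 1, for small $\eta$ the vector $Q_\pi(z+u)$ has at most $k/4$ nonzero terms. The difference of two such vectors has at most $K$. So (1.3.1) gives

$$\|Q_\pi(z+u)-Q_\pi(z'+u')\|\le\|z+u-z'-u'\|_{(K)}$$

for $\varepsilon,\varepsilon'\in\mathcal G$ and $u,u'\in\mathcal B$, where $z'=X^\top\varepsilon'$. By (3.4.2), the map

$$u\mapsto\Pi AQ_\pi(z+u)$$

is a contraction of $\mathcal B$ with constant $\delta$ in $\|\cdot\|_{(K)}$. Let $u_\pi(\varepsilon)$ be its fixed point.

The function $\Omega_\pi-\Omega_{\pi'}$ is Lipschitz with constant $Cp\|\pi-\pi'\|_\infty$. Comparing the two fixed point equations therefore gives

$$\|u_\pi(\varepsilon)-u_{\pi'}(\varepsilon')\|_{(K)}\le2\delta\|\varepsilon-\varepsilon'\|+C\delta p\|\pi-\pi'\|_\infty. \tag{3.4.3}$$

*2. Cancellation.* The set $\mathcal G$ is symmetric and $Q_\pi$ is odd. By uniqueness of the fixed point, $u_\pi(-\varepsilon)=-u_\pi(\varepsilon)$.

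Take a scalar coordinate of $u_\pi$. Extend it from $\mathcal G$ to a $2\delta$-Lipschitz function on $\mathbb R^n$, and replace the extension by its odd part. The result is still a $2\delta$-Lipschitz extension, and it has mean zero. By (1.3.2), its absolute value exceeds $\sqrt\delta$ with probability at most $2p^{-1/(4\delta)}$.

There are $O(p^2)$ coordinates. The set of parameters $\pi$ has a $1/p$-net with at most $(21p)^{s+1}$ points. Since $1/\delta=(s+1)p^\tau$, a union bound and (3.4.3) show that, with probability tending to one, $\mathcal G$ occurs and

$$\sup_\pi\|u_\pi(\varepsilon)\|_\infty\le C\sqrt\delta . \tag{3.4.4}$$

The rest of the proof is deterministic on this event.

*3. The actual solution.* By Brouwer's theorem there is $u\in\mathcal B$ with

$$u=\Pi A(\phi-\phi^*),\qquad\text{where }\ \phi=P_a(\phi^*+z+u).$$

Let $\rho$ consist of the thresholds of $\phi$ on $S$. By Lemma 2, $\phi-\phi^*=Q_\pi(z+u)+D$, where $D$ is supported on the inner terms. There are at most $s^2\le K$ of these, and $\|D_e\|\le\|z_e+u_e\|+t_e\le2+b$. Hence $\|AD\|_{(K)}\le C\delta s$.

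The contraction property now gives $\|u-u_\pi(\varepsilon)\|_{(K)}\le C\delta s/(1-\delta)\to0$. With (3.4.4) we obtain $\|u\|_\infty<\eta$. So the projection $\Pi$ has changed no block, (3.4.1) holds, and $\phi$ is a solution.

*4. Large values of $a$.* For $a>20$, apply Brouwer's theorem in the same way on the ball of radius $a/10$. Then $\|z+u\|_\infty\le a/5$, so no outer term is tight. Thus $\phi-\phi^*$ is supported on the inner terms and has norm at most $Csa$. By (3.4.2), $\|A(\phi-\phi^*)\|_\infty\le C\delta sa<a/10$. Again (3.4.1) holds.

*5. Uniqueness.* Any other solution $\phi'$ has $X\phi'=X\phi$. It therefore has the same subgradient $v=X^\top(Y-X\phi)=y-\phi$, where $y=\phi^*+z+u$. So all brackets in (3.1.1) vanish for $\phi'$, with the same thresholds.

If $\Theta'_{gh}\ne0$, then $t_{gh}=\|v_{gh}\|\le\|y_{gh}\|$. If $\beta'_g\ne0$ and $t_g<a$, then $g$ has positive load under $\phi'$. Hence every nonzero outer term of $\phi'$ is tight. It follows that $\phi-\phi'$ has at most $k$ nonzero terms. Since $\delta_k<1$, we get $\phi'=\phi$. □

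## 4 Selection and Exactness

We work on the event of Theorem 2. We write $y=\phi^*+z+u$, so that $\hat\phi=P_a(y)$, and omit hats on the blocks and loads of $\hat\phi$. For $a\le20$, Theorem 1 applies to the outer part of $\hat\phi$.

### 4.1 Selection process

Let $M_1$ be the number of null factors whose main effect is selected. Let $M_2$ be the number of selected outer interactions.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $a\ge\underline a$ and $i\in\{1,2\}$. If $m_i(a)>0$, then $\log M_i/\log p\to m_i(a)$ in probability. If $m_i(a)<0$, then $\Pr\{M_i=0\}\to1$.*

Proof.

Theorem 2 settles the case $a>20$, so let $a\le20$.

*Upper bounds.* Theorem 1 gives $M_1\le p^{m_1+O(\eta)}$ and $M_2\le p^{\max\{m_2,m_3\}+O(\eta)}$. If $c<a$, then $m_3<m_1=m_2$. If $c=a$, then

$$m_3\le\tfrac43-(1+w^2)a^2\le\tfrac23\big(2-(2+w^2)a^2\big)=\tfrac23m_2 .$$

Thus $m_3\le m_2$ when $m_2>0$, and $m_3<0$ when $m_2<0$. This gives the upper bounds and the assertions for negative exponents.

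*Main effects.* Let $m_1>0$ and apply (N4) with $x=\bar c+3\eta$. At least $p^{m_1-O(\eta)}$ null factors have $\|y_g\|>\bar c\ge t_g$, and their main effects are selected.

*Interactions.* Let $m_2>0$ and apply (N4) with the same $x$ and with $x'=q+3\eta$. This gives at least $p^{m_2-O(\eta)}$ null pairs with $\beta_g\ne0$, $\beta_h\ne0$ and $\|y_{gh}\|>q\ge wa$.

In each pair at least one factor has positive load. Otherwise Lemma 2 would give $t_g=t_h=a$, hence $t_{gh}=wa$ and $\Theta_{gh}\ne0$, a contradiction.

Each of these pairs has $\|z_h\|^2+\|z_{gh}\|^2\ge(c+2\eta)^2+(q+2\eta)^2\ge1+4\eta$, and likewise with $g$ and $h$ exchanged. By (N1), no factor belongs to $\lceil1/\eta\rceil$ of them. Therefore at least $\eta\,p^{m_2-O(\eta)}$ null factors have positive load, and $M_2$ is at least half of this number.

Since $\eta$ can be arbitrarily small, the theorem follows. □

### 4.2 The threshold for exactness

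**Theorem 4.** *Suppose Assumption 1 holds with $\underline a<a_*$, and $\phi^*$ satisfies the constraint in (2.1.1). For every fixed $\xi>0$, both of the following hold with probability tending to one.*

(i) *For all $a\ge a_*+\xi$, the solution of the convex problem (2.1.2) is the unique global solution of (2.1.1).*

(ii) *For all $a\in[\underline a,\,a_*-\xi]$, the solution of (2.1.2) violates the constraint, and its optimal value is strictly smaller than that of (2.1.1).*

Proof.

The solution is unique by Theorem 2. By Section 2.1 it is enough to decide whether it is feasible. We take $\eta$ small in terms of $\xi$.

*1. The case $a\ge a_*+\xi$.* Suppose that $\Lambda_g>\|\beta_g\|$. Then $t_g=0$, so $\|\beta_g\|=\|y_g\|$, and every interaction of $g$ has threshold at least $b-\kappa a=(w+\kappa)a$. At least one of these interactions is nonzero.

First let $a\le20$, and let $\Theta_{gh}\ne0$. If both factors are null, (3.1.2) and (3.3.1) give

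$$\|y_h\|^2+\|y_{gh}\|^2\ge t_h^2+(b-\kappa t_h)^2\ge\bar c^2+(b-\kappa\bar c)^2\ge c^2+(q+\kappa c)^2-O(\eta).$$

By (2.3.3) and monotonicity, $c^2+(q+\kappa c)^2$ exceeds $2$ by a positive amount depending on $\xi$. This contradicts (N1) for $U=\{g,h\}$.

If exactly one factor is null, (N1) gives $\|y_{gh}\|\le\sqrt{4/3+\eta}+\eta$. By Lemma 1 this is less than $(w+\kappa)a$, which contradicts $\Theta_{gh}\ne0$.

So $g\in S$, and $h\in S$ whenever $\Theta_{gh}\ne0$. For each such $h$, (N1) and Lemma 1 give

$$\|z_g+u_g\|+\|z_{gh}+u_{gh}\|\le\sqrt{2(2\gamma+\eta)}+2\eta<(w+\kappa)a. \tag{4.2.1}$$

If $a>20$, no outer term is selected, and the left side of (4.2.1) is at most $2a/5<(w+\kappa)a$. In either range of $a$, every nonzero interaction of $g$ therefore satisfies

$$\|\Theta_{gh}\|\le\|\Theta^*_{gh}\|+\|z_{gh}+u_{gh}\|-(w+\kappa)a<\|\Theta^*_{gh}\|-\|z_g+u_g\| .$$

Sum over these interactions, and use $\kappa\ge1$ and the feasibility of $\phi^*$. We obtain

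$$\Lambda_g<\|\beta_g^*\|-\|z_g+u_g\|\le\|y_g\|=\|\beta_g\|,$$

a contradiction. This proves (i).

*2. The case $\underline a\le a\le a_*-\xi$.* Put $x=c$ and $x'=q+\kappa c+\kappa\sqrt\eta$. For small $\eta$ we have $x^2+x'^2\le2$. Let $g,h$ be the factors given by (N5). We claim that $g$ violates the constraint.

Suppose it does not. Then $\kappa\|\Theta_{gh}\|\le\|\beta_g\|\le\|y_g\|\le2\eta$, and so

$$b-\kappa t_h\ge t_{gh}\ge\|y_{gh}\|-2\eta\ge b-\kappa c+\kappa\sqrt\eta-4\eta .$$

Hence $t_h\le c-\sqrt\eta+4\eta<a$. By Lemma 2,

$$\Lambda_h\ge\|y_h\|-t_h\ge\sqrt\eta-6\eta>\kappa\|\Theta_{gh}\| .$$

So $\Theta_{hj}\ne0$ for some $j\ne g$.

If $j\in S$, then $\|z_{hj}\|^2\ge w^2a^2-4\eta>\gamma+\eta$. If $j$ is null, then (3.1.2), (3.2.1) and (3.3.1) give

$$\|z_j\|^2+\|z_{hj}\|^2\ge\bar c^2+(b-\kappa t_h-\kappa\bar c)^2-8\eta\ge c^2+q^2+2q\sqrt\eta-O(\eta)>1+\eta,$$

where the last step uses $c^2+q^2\ge1$ and $q\ge w\underline a$. Both cases contradict (N5). This proves (ii). □

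**Corollary 1.** *Let the levels of all factors in all runs be independent and uniform, and independent of the errors. Suppose that $\phi^*$ satisfies the constraint, $s\le p^{1/3}$, and*

$$n\ge(s+1)^2\,p^{m_*+\epsilon}$$

*for some fixed $\epsilon>0$. Then the conclusions of Theorems 3 and 4 hold for some $\underline a<a_*$.*

*In particular, for $\kappa=w=1$ and $n\ge(s+1)^2p^{4/5+\epsilon}$, the threshold for exactness is, in the original units,*

$$\lambda_*=\sigma\sqrt{\tfrac{32}{45}\log p}.$$

*At $\lambda_*$, both $M_1$ and $M_2$ are $p^{4/5+o(1)}$ in probability.*

Proof.

Take $\gamma=1/3$ and $\tau=\epsilon/5$. By Lemma 1 and continuity, there is an admissible $\underline a<a_*$ with $w^2\underline a^2>1/3$ and $m_1(\underline a)\le m_*+\tau$. Since $s^2\le p^{2/3}\le p^{m_*}$, we have $k\le2p^{m_*+2\tau}$.

The constant function, the contrasts and their pairwise products across factors form an orthonormal system of $O(p^2)$ functions bounded by $l$. Each term has at most $l^2$ columns, and

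$$\delta^{-2}k\log^4p\le2(s+1)^2p^{m_*+4\tau}\log^4p=o(n).$$

Apply the result quoted in Section 1.3.2. With probability tending to one, the constant column together with the uncentered columns of any $k$ terms has Gram matrix within $\delta/2$ of the identity. Centering changes the Gram matrix of these terms by at most $(\delta/2)^2$. So Assumption 1 holds with probability tending to one, and we apply the theorems conditionally on the design. □

### 4.3 Discussion

Table 4.1 collects the results for $\kappa=w=1$. All rows apply, for example, to pure noise in a balanced full factorial design. Under the hypotheses of Theorem 4 they apply for $a\ge\underline a$.

| $a=\lambda/(\sigma\sqrt{2\log p})$ | $c$ | Exponent of $M_1$ | Exponent of $M_2$ | Exact |
|---|---|---|---|---|
| $a>1$ | $a$ | none selected | none selected | yes |
| $\sqrt{2/3}<a<1$ | $a$ | $1-a^2$ | none selected | yes |
| $1/\sqrt2\le a<\sqrt{2/3}$ | $a$ | $1-a^2$ | $2-3a^2$ | yes |
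| $4/(3\sqrt5)<a<1/\sqrt2$ | $(6a-\sqrt{5-9a^2})/5$ | $1-c^2$ | $1-c^2$ | yes |
| $1/3<a<4/(3\sqrt5)$ | $(6a-\sqrt{5-9a^2})/5$ | $1-c^2$ | $1-c^2$ | no |

Table 4.1: Selection and exactness as $p\to\infty$, with unit weights.

Under pure noise the fit is additive until about $p^{1/3}$ main effects have entered. The interactions catch up at about $p^{1/2}$ terms. From then on the two counts have the same exponent, and the threshold on null main effects falls faster than $\lambda$.

This drop is what produces the exponent $4/5$. If the threshold stayed at $c=a$, equation (2.3.3) would give $a^2=2/5$, and exactness would end at $p^{3/5}$ terms.

It was suggested in [9, Section 7.1] that selection under the hierarchy constraint does not depend on $p$. The fourth row shows that it does for (2.1.1). There the convex and nonconvex solutions coincide, and the null main effects are thresholded at no more than $(c/a+o(1))\lambda$, a level that depends on $p$ as well as on $\lambda$.

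## 5 Conclusion

### 5.1 What is the significance of the result?

Under the hypotheses of Theorem 4, one convex program solves the nonconvex problem (2.1.1) globally well below the universal threshold $\sigma\sqrt{2\log p}$. With unit weights this holds down to about $0.596$ times that threshold, for any bounded number of levels. In this range the nonconvexity of (1.1.1) is no reason to discard it. For a given data set, exactness can be certified by checking the $p$ inequalities on the computed solution.

### 5.2 How do the weights matter?

By Lemma 1, the exponent $m_*$ is at least $4/5$ whenever $1\le\kappa\le w$. It equals $4/5$ for $\kappa=1$ and $1\le w\le2$, which includes the weights of Yuan and Lin for factors with a common number of levels up to five. For the unstandardized tables of [9], where $\kappa=w=\sqrt l$,

$$m_*=1-\frac1{3l+2\sqrt{2l^2-l}},$$

which is about $0.94$ for three-level factors.

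### 5.3 What are the next steps?

Our results give first-order asymptotics on a logarithmic scale, and the convergence may be slow. We have not determined the width of the transition. Nor have we treated weights outside $1\le\kappa\le w$, more than $p^{1/3}$ active factors, non-Gaussian errors or the logistic loss. It also remains open whether another efficient method solves (2.1.1) below the threshold in non-orthogonal designs.
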